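# Learning Sparse Polynomials on a Semilattice by Exchanging Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact learning of a $t$-sparse polynomial over an arbitrary field, defined on $n$ boolean variables or, more generally, on a meet-semilattice of height $n$. Schapire and Sellie proved that this is possible in polynomial time with at most $nt+2$ proper equivalence queries and $(nt+1)(t^2+3t)/2$ membership queries. We give a short, self-contained proof by means of a simpler algorithm. The algorithm keeps at most $t$ points, and each counterexample either adds a point or replaces one point by a smaller one. A small modification lowers the number of membership queries to $2t(nt+1)$.

## 1 Introduction

We study the problem of identifying an unknown polynomial $f$ over a field $F$ in Angluin's query model [1]. In a *membership query*, the learner names a point $a$ and is told $f(a)$. In an *equivalence query*, it proposes a hypothesis $h$, and either is told that $h=f$ or receives a *counterexample*, a point at which $h$ and $f$ differ. The target has at most $t$ terms, and an equivalence query is *proper* if its hypothesis is also a polynomial with at most $t$ terms.

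The main theorem of Schapire and Sellie [11, Theorem 10] provides a polynomial-time learner that makes at most $nt+2$ equivalence queries and $(nt+1)(t^2+3t)/2$ membership queries. It works over every field and on every meet-semilattice of height $n$, including $\{0,1\}^n$. Its equivalence queries are proper, and it is not told $t$. We obtain all of these guarantees from a different and shorter algorithm.

The idea is to keep a set $A$ of points for which the matrix $(f(a\wedge b))_{a,b\in A}$ is nonsingular, and to conjecture the polynomial that interpolates $f$ on $A$. Nonsingularity forces $|A|\le t$. Our one substantial lemma shows that every counterexample lets us either enlarge $A$ or move a single point of $A$ strictly downward. A point can move down at most $n$ times, so the algorithm soon halts.

**Previous work.** The algorithm of Schapire and Sellie never discards a point, and adding one may change its hypothesis drastically. It therefore uses two subroutines, both guided by heights, to restore a property called stability after each counterexample. The analysis needs a sparsity theorem for stable sets, a monotonicity theorem for "properly stable" sets, invariants for both subroutines, and a marking argument over heights [11, Theorems 2 and 6, Lemmas 7–9]. Our proof has no notion of stability and no restoring phase, and heights enter only in the final count.

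We take three ideas from that paper: the interpolating hypothesis, the lowering of a counterexample by meets, and the rank of the matrix $(f(a\wedge b))$. The last appears in its appendix and goes back to Wilf [12] and Lindström [10]. What we need of these ideas is proved below.

Maintaining a full-rank matrix of function values is also the method of Beimel et al. [3] for learning multiplicity automata; see also Bergadano, Bshouty and Varricchio [4]. That method learns sparse polynomials on $\{0,1\}^n$, and much else. However, its hypotheses are automata and its inputs are strings, so it does not directly give proper queries or general semilattices. The pattern of either appending an example or shrinking a stored one comes from the algorithm of Angluin, Frazier and Pitt [2] for Horn formulas. The step that we believe to be new is the exchange lemma (Lemma 2), which makes this pattern work for polynomials.

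Other algorithms for sparse polynomials give different guarantees. Bshouty and Mansour [6] and Bshouty [5] approximate the target under product or uniform distributions. Erginbas et al. [9] identify real polynomials from membership queries alone, assuming that coefficients do not cancel. The proper learner of [11] is used in the sparsity tester of Diakonikolas et al. [7].

Section 2 fixes notation and Section 3 gives the algorithm. Section 4 proves two lemmas about nonsingular matrices of meets, from which Section 5 derives the theorem. Section 6 improves the bound on membership queries.

## 2 Polynomials and Semilattices

A *semilattice* is a partially ordered set $X$ in which any two points $a,b$ have a greatest lower bound $a\wedge b$, their *meet*. The *height* $\|a\|$ of a point is the largest $k$ for which there is a chain $a_0<\cdots<a_k=a$. We assume that the largest height $n$, called the height of $X$, is finite. Clearly $a<b$ implies $\|a\|<\|b\|$. Only one point has height $0$, since any two such points are both equal to their meet.

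For $u\in X$, let $\pi_u(x)$ be $1$ if $u\le x$ and $0$ otherwise. By the definition of the meet,

$$\pi_u(a\wedge b)=\pi_u(a)\,\pi_u(b). \tag{1}$$

A *polynomial* over $F$ on $X$ is a function

$$p(x)=\sum_{u}\tilde p(u)\,\pi_u(x)=\sum_{u\le x}\tilde p(u),$$

where only finitely many of the coefficients $\tilde p(u)\in F$ are nonzero. The points $u$ with $\tilde p(u)\ne0$ are the *terms* of $p$, and $p$ is *$t$-sparse* if it has at most $t$ terms. On $\{0,1\}^n$ with the coordinatewise order, $\pi_u$ is the monomial $\prod_{i:u_i=1}x_i$, so these are the usual notions.

As in [11], we assume that meets and comparisons in $X$ can be computed efficiently. Each arithmetic operation or zero test in $F$ counts as one step. We write $A+c$ for $A\cup\{c\}$ and $A-a$ for $A\setminus\{a\}$.

## 3 The Algorithm

Fix a $t$-sparse target $f$. We say that $h$ *errs* at $x$ if $h(x)\ne f(x)$.

For a finite set $A\subseteq X$, let $hyp(A)$ be the polynomial $h$ whose terms lie in $A$ and which agrees with $f$ on $A$. Its coefficients are found from the bottom up, since agreement at $a\in A$ means exactly that

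$$\tilde h(a)=f(a)-\sum_{u\in A,\ u<a}\tilde h(u).$$

Let $M(A)$ be the symmetric matrix $(f(a\wedge b))_{a,b\in A}$. We call $A$ *regular* if $M(A)$ is nonsingular. The empty set counts as regular, and $hyp(\emptyset)=0$.

The algorithm is shown in Figure 1. It obtains the values of $f$ that it needs by membership queries, and remembers them. We call one pass through the outer loop a *round*.

```
LearnByExchange
Given: membership and equivalence oracles for f
Output: a polynomial equal to f
1  A ← ∅
2  loop
3     h ← hyp(A)
4     ask an equivalence query for h; if h = f then output h and halt
5     c ← the counterexample received
6     while there are a, b ∈ A + c such that a ∧ b < c and h errs at a ∧ b
7        c ← a ∧ b
8     if A + c is regular then A ← A + c
9     else A ← A + c − a, for some a > c in A that makes this set regular
```

Figure 1: The learning algorithm.

The main thing to prove is that the point $a$ required at line 9 exists.

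## 4 Properties of Regular Sets

We first show that regular sets are small.

**Lemma 1** *A regular set has at most $t$ points.*

**Proof:** By (1), $f(a\wedge b)=\sum_u\tilde f(u)\pi_u(a)\pi_u(b)$. Thus $M(A)$ is a sum of at most $t$ matrices of rank at most one. If $A$ is regular, then $|A|=\operatorname{rank}M(A)\le t$. ■

Next we show that a counterexample which cannot be added to a regular set can be exchanged for one of its points.

**Lemma 2** *Let $A$ be regular, let $h=hyp(A)$ err at $c$, and suppose that $B=A+c$ is not regular. Then there are $a\in A$ and $b\in B$ with $b\le c$ such that $B-a$ is regular and $h$ errs at $a\wedge b$.*

**Proof:** Since $M(B)$ is singular, its rows satisfy a nontrivial relation

$$\sum_{a\in B}\lambda_a f(a\wedge b)=0\qquad\text{for all } b\in B. \tag{2}$$

The rows of $M(A)$ are independent, so $\lambda_c\ne0$, and we may take $\lambda_c=1$.

If $\lambda_a\neq0$, then $B-a$ is regular. Indeed, row $a$ of $M(B)$ is a combination of the other rows, and by symmetry column $a$ is a combination of the other columns. Deleting both leaves the rank unchanged, so

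$$\operatorname{rank}M(B-a)=\operatorname{rank}M(B)\ge\operatorname{rank}M(A)=|B-a|.$$

Suppose now that the lemma fails. Then $h(a\wedge b)=f(a\wedge b)$ for all $a\in A$ with $\lambda_a\ne0$ and all $b\in B$ with $b\le c$. Define

$$p(x)=\sum_{a\in B}\lambda_a\,h(a\wedge x).$$

By (1), $h(a\wedge x)=\sum_{u\in A}\tilde h(u)\pi_u(a)\pi_u(x)$, so $p$ is a polynomial whose terms lie in $A$. For $b\in B$ with $b\le c$, subtract (2) from $p(b)$. Every summand with $a\in A$ vanishes, leaving

$$p(b)=h(c\wedge b)-f(c\wedge b)=h(b)-f(b). \tag{3}$$

In particular $p(c)\ne0$, so $p$ has a term $u\le c$. Take $u$ minimal among such terms. Then $p(u)=\tilde p(u)\ne0$. But $u\in A$, so (3) gives $p(u)=h(u)-f(u)=0$, a contradiction. ■

## 5 Analysis and Correctness

We begin with the effect and the cost of a single round.

**Lemma 3** *Suppose that a round starts with $A$ regular and $M(A)$ known, and that it receives a counterexample. Then:*

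1. *The round ends with a regular set, obtained from $A$ by adding a new point or by replacing one point with a strictly smaller new point.*
2. *The variable $c$ takes at most $t+1$ values, at most $1+t(t+1)/2$ membership queries are made, and the matrix of the new set is known at the end.*

**Proof:**

Part 1: Line 7 strictly lowers $c$ and keeps it a counterexample. So the inner loop ends with $h$ erring at $c$, and in particular $c\notin A$. If $A+c$ is regular, we are done. Otherwise take $a$ and $b$ from Lemma 2. Then $h$ errs at $a\wedge b$, and $a\wedge b\le b\le c$. Since the inner loop has ended, $a\wedge b=c$. Hence $a>c$, and this $a$ serves at line 9.

Part 2: Line 3 uses only the diagonal of $M(A)$. One query gives $f(c)$ for the counterexample received. For each value of $c$, we query $a\wedge c$ for every $a$ in

$$N(c)=\{a\in A: a\not\ge c\}.$$

For the other $a\in A$ we have $a\wedge c=c$. So we now know all of $M(A+c)$. This suffices for lines 6–9, and it includes the value of $f$ at the next $c$.

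When $c$ is replaced by $c'=a\wedge b<c$, we have $N(c')\subseteq N(c)$. At least one of $a,b$ is not $\ge c$, and that point lies in $N(c)$ but not in $N(c')$. Thus $|N(c)|$ strictly decreases, and it starts at no more than $t$ by Lemma 1. So $c$ takes at most $t+1$ values, and the number of queries is at most $1+\bigl(t+(t-1)+\cdots+1\bigr)$. ■

The theorem of Schapire and Sellie now follows by counting rounds.

**Theorem 4** *Let $f$ be a $t$-sparse polynomial over a field $F$ on a semilattice of height $n$. Then* LearnByExchange *exactly identifies $f$ in polynomial time. It makes at most $nt+2$ equivalence queries, all of them proper, and at most $(nt+1)(t^2+3t)/2$ membership queries.*

**Proof:** If $t=0$, the first equivalence query succeeds, so let $t\ge1$. By Lemma 3 and induction, $A$ is always regular. Hence $|A|\le t$ by Lemma 1, and every hypothesis is $t$-sparse.

Consider the quantity

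$$\Phi(A)=\sum_{a\in A}\bigl(n+1-\|a\|\bigr).$$

It starts at $0$, and by Lemma 3 it grows by at least $1$ in every round that receives a counterexample. Each point contributes at most $n$, except that the point of height $0$ contributes $n+1$. So $\Phi(A)\le nt+1$, and at most $nt+1$ rounds receive a counterexample. The algorithm therefore halts, with $h=f$, after at most $nt+2$ equivalence queries.

The last round makes no membership query. Each of the others makes at most $1+t(t+1)/2\le(t^2+3t)/2$.

Finally, a round performs one interpolation, $O(t^3)$ meets and evaluations of $h$, and at most $t+1$ Gaussian eliminations on matrices of order at most $t+1$. So the running time is polynomial. ■

Since $\{0,1\}^n$ has height $n$, the theorem applies as it stands to polynomials in $n$ boolean variables. Every linear system above is formed afresh from values of $f$, so numbers do not grow from round to round. Over $\mathbb Q$, the bit complexity is therefore polynomial as well, because Gaussian elimination can be done with polynomially many bit operations [8].

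## 6 Applications and Extensions

Nothing in this section is needed for Theorem 4.

**Fewer membership queries.** Our algorithm never computes a height. If heights can be computed efficiently, as is assumed in [11], then one scan of $A$ can replace the inner loop. This improves the bound of [11] by a factor of $(t+3)/4$.

**Theorem 5** *If heights can be computed efficiently, then a variant of* LearnByExchange *has all the guarantees of Theorem 4 and makes at most $2t(nt+1)$ membership queries.*

**Proof:** Again let $t\ge1$. After computing $h=hyp(A)$, a round now proceeds as follows.

1. If $h$ errs at some point $a\wedge b$ with $a,b\in A$, let $c$ be minimal among such points. Otherwise ask an equivalence query, and either halt or let $c$ be the counterexample.
2. Scan the points $a\in A$ once, in order of nonincreasing height. Whenever $h$ errs at $a\wedge c$, set $c\leftarrow a\wedge c$ and call the step *successful*.
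3. Execute lines 8–9, with the condition $a>c$ relaxed to $\|a\|>\|c\|$.

We check that step 3 is possible. After step 1, $h$ is correct at every meet of two points of $A$ that lies strictly below $c$. This stays true as $c$ decreases. Suppose that $A+c$ is not regular for the final $c$, and take $a,b$ from Lemma 2. If $b\in A$, then $h$ errs at $a\wedge b\le b<c$, which we have just excluded. So $b=c$, and $h$ errs at $a\wedge c$.

It follows that some step at or after the scan of $a$ was successful. Otherwise $c$ would already have had its final value when $a$ was scanned, and that step would have succeeded. Let $a^*$ be the point scanned at such a step. Then $c\le a^*$ and $c\notin A$, so $\|c\|<\|a^*\|\le\|a\|$, as required.

Thus $A$ stays regular and $\Phi$ grows in every round but the last. As before, there are at most $nt+1$ such rounds, and the last round makes no membership query.

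Each of the other rounds makes at most one membership query in step 1 and at most $t$ in step 2. If no step is successful, these determine $M(A+c)$. Otherwise we already know $f(c)=f(a^*\wedge c)$, where $a^*$ is the point scanned at a successful step, and at most $t-1$ further queries complete $M(A+c)$. In both cases the total is at most $2t$. Properness and the time bound follow as in Theorem 4. ■

**Other domains.** Schapire and Sellie [11, Section 6] apply their theorem to multilinear polynomials on $F^n$, to infinitely many attributes, to samples from semilattices of infinite height, and to shallow decision trees. These reductions use only the guarantees of the learner, so they apply to ours.

## 7 Conclusions and Open Problems

Sparse polynomials on a semilattice can be learned by keeping one small matrix nonsingular while its index points move downward. The rank of the matrix bounds the size of the hypotheses, and the height of the semilattice bounds the number of moves.

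We leave two questions. The algorithm of [11] only adds, subtracts and compares field elements, whereas ours tests matrices for singularity. Can $O(nt^2)$ membership queries be achieved with those operations alone? And can a polynomial-time proper learner use substantially fewer than $nt$ equivalence queries on every semilattice?
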